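# Minimax proportion estimation via integral equations: the case of singular Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $m$ independent $p\times p$ Wishart matrices with $n$ degrees of freedom and estimate the proportion whose covariance parameter violates a null hypothesis. Under the null, the parameter (i) equals a given matrix, (ii) is a multiple of the identity with the multiple in an interval, or (iii) has all its eigenvalues in an interval. For every $n<p$ we find the minimax risk up to constant factors, uniformly in the separation between null and alternative. At a fixed separation, the risk for (i) has order $(\ln m)^{-1/2}$ if $n=1$, $(\ln m\,\ln\ln m)^{-1}$ if $n=2$, and $(\ln m)^{1-n}$ if $n\ge3$. For (ii) the proportion is unidentifiable if $n=1$, and the risk has order $(\ln m)^{1-n}$ otherwise. For (iii) it is unidentifiable for every $n<p$. Once $n\ge p$, all three risks are polynomially small. The estimators solve integral equations, and the lower bounds come from a mean value identity on matrices of rank two.

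**Keywords:** Composite null hypothesis · integral equations · minimax risk · proportion of false null hypotheses · singular Wishart distribution

## 1 Introduction

Adaptive multiple testing procedures need an estimate of the proportion of false null hypotheses. Chen (2019b) constructed such estimates for bounded and one-sided nulls on the means of Gamma random variables. The construction rests on "separable moments". The $k$th moment of a Gamma variable with shape $\sigma$ and scale $\xi$ is $\tilde a_k\xi^k$, where $\tilde a_k=\Gamma(k+\sigma)/\Gamma(\sigma)$. Dividing the terms of a power series by $\tilde a_k$ therefore gives an unbiased estimator of an approximation to the indicator of the null set.

Chen showed that no other natural exponential family on the line has separable moments, and suggested carrying the method to other groups. The matrix Gamma, or Wishart, family is the natural candidate. If $z$ is Wishart with $n$ degrees of freedom and parameter $\Sigma$, the zonal polynomials satisfy
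$$\mathbb E\,C_\kappa(Bz)=2^{|\kappa|}(n/2)_\kappa\,C_\kappa(B\Sigma);$$
see Chapter 7 of Muirhead (1982). However, the coefficient $(n/2)_\kappa$ is zero when the partition $\kappa$ has more than $n$ parts. So when each unit has fewer replicates than variables, the construction divides by zero.

We ask which proportions can still be estimated in this case, and how accurately.

### 1.1 Review of existing works

Jin (2008) estimated proportions for normal means by Fourier methods, and Chen (2019a, 2019b) recast the approach as solving an integral equation. For bounded Gamma means separated by $u$ from the boundary of the null, Chen (2019b) bounds the bias by a multiple of $(u\ln m)^{-1}$ and gives no minimax lower bound. Lower bounds for related scalar problems appear in Cai and Jin (2010) and Brennan et al. (2020).

The closest work on matrices is Haff et al. (2011), who estimate a smooth mixing density from nonsingular Wishart observations at a logarithmic minimax rate. In all of these settings the mixing distribution is identifiable. For $n<p$ it is not, since the data reveal only its projections along matrices of rank at most $n$. Such projections do not determine a measure; compare Cuesta-Albertos et al. (2007). We know of no earlier treatment of proportion estimation in this regime.

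We borrow three further ideas.

- Recovering an atom by averaging a Fourier transform goes back to Wiener.
- The duality between polynomial approximation and least favorable priors is used by Lepski et al. (1999) and Cai and Low (2011). Polyanskiy and Wu (2019) give a general duality theory.
- Our mean value identity is a relative of the formulas of Gårding (1947) for the determinant operator, whose fundamental solution is carried by matrices of low rank. We prove the form we need directly.

### 1.2 Main contributions and summary of results

Theorem 1 gives the order of the minimax risk for every $n<p$. Its ingredients are as follows.

- "Construction I" treats a point null and "Construction II" a composite spherical null.
- Matching lower bounds show that their logarithmic rates, including an iterated logarithm at $n=2$, cannot be improved by any estimator.
- For the matrix versions of Chen's bounded and one-sided nulls, consistent estimation is possible exactly when $n\ge p$. "Construction III" covers that case.

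We also settle the complex Wishart family, where the exponents differ.

### 1.3 Notations and conventions

Let $\mathcal S$ be the space of real symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. The absolute values of the eigenvalues of $\Delta$ are $s_1\ge\dots\ge s_p$, and $\|\Delta\|=s_1$. We write $|\cdot|$ for a Euclidean norm and $\iota=\sqrt{-1}$.

The matrix $D$ of differential operators is the gradient on $\mathcal S$, so that $De^{\langle B,\Sigma\rangle}=Be^{\langle B,\Sigma\rangle}$. The array of all derivatives of order $k$ is $\nabla^k$. The sum of the principal $k\times k$ minors of a square matrix $B$ is $e_k(B)$, with $e_0=1$.

Positive constants $c,C,m_0,T_0$, and those implied by $\asymp$, depend only on the fixed quantities $n,p,a,b,M$ introduced below.

### 1.4 Organization of article

Section 2 states the problem and the main theorem. Section 3 gives the constructions, Section 4 the lower bounds, Section 5 the extension and Section 6 a discussion. The appendices contain the proofs.

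## 2 Preliminaries

### 2.1 The estimation problem

Fix $p\ge2$, $n\ge1$ and $0\le a<b<M$. Let $X_1,\dots,X_m$ be independent $p\times n$ matrices, the columns of $X_i$ being independent $N_p(0,\Sigma_i)$ vectors. Then $z_i=X_iX_i^\top$ is Wishart. The parameters are nonrandom and lie in $U=\{\Sigma:0\prec\Sigma\preceq MI\}$.

Put $J=[a,b]\cap(0,\infty)$. We consider three null sets:

- the "point null" $\Theta_0=\{bI\}$;
- the "spherical null" $\Theta_0=\{\mu I:\mu\in J\}$;
- the "spectral null" $\Theta_0=\{\Sigma:\text{all eigenvalues of }\Sigma\text{ lie in }J\}$.

Any other point null reduces to the first by a linear transformation. In dimension one, the last two would both be Chen's bounded null if $a>0$, and Chen's one-sided null if $a=0$.

The target is $\pi_{1,m}=m^{-1}\#\{i:\Sigma_i\notin\Theta_0\}$. For a separation $u>0$, let $\Theta_1(u)$ consist of the $\Sigma\in U$ at operator norm distance at least $u$ from $\Theta_0$. The minimax risk is
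$$R_m(u)=\inf_{\hat\pi}\ \sup_{\Sigma_1,\dots,\Sigma_m\in\Theta_0\cup\Theta_1(u)}\mathbb E|\hat\pi-\pi_{1,m}|,$$
where $\hat\pi$ is any function of $X_1,\dots,X_m$. Throughout,
$$0<u\le u_0:=(M-b)/20,\qquad T=\max\{2,u\ln m\}.$$

**Theorem 1.** *Let $m\ge m_0$. If $n<p$, then, uniformly in $0<u\le u_0$, the risk $R_m(u)$ lies between two constant multiples of the corresponding entry below.*

| Null | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| point | $T^{-1/2}$ | $(T\ln T)^{-1}$ | $T^{1-n}$ |
| spherical | $1$ | $T^{-1}$ | $T^{1-n}$ |
| spectral | $1$ | $1$ | $1$ |

*If $n\ge p$, then $R_m(u)\le Ce^{-cT}$ for all three nulls.*

We denote the entries of the first row by $r_n(T)$. Wherever the entry is not $1$, the risk tends to zero if and only if $u\ln m\to\infty$.

Since $M$ is arbitrary, $u$ can be any fixed number. A large separation therefore does not remove the logarithmic rates, whereas passing from $p-1$ to $p$ replicates does.

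### 2.2 The strategy via integral equations

In Chen's terminology, a "discriminant function" $\psi$ approximates $1_{\Theta_0}$, and its "matching function" $K$ solves $\mathbb E_\Sigma K(z)=\psi(\Sigma)$.

Let $\mathcal B_k(t,L)$ be the class of functions
$$\psi(\Sigma)=\int e^{\iota\langle B,\Sigma\rangle}\,\eta(dB),$$
where $\eta$ is a complex measure of total variation at most $L$, carried by the matrices with rank at most $k$ and $\sum_js_j(B)\le t$. This class is invariant under translation and complex conjugation. When functions are multiplied, the parameters $k$ and $t$ add and the parameters $L$ multiply.

**Lemma 1.** *Each $\psi\in\mathcal B_n(t,L)$ has a matching function $K(z)$ with $\mathbb E_\Sigma|K(z)|^2\le L^2e^{2Mt}$ for all $\Sigma\in U$.*

Set $t_m=(4M)^{-1}\ln m$. For $\psi\in\mathcal B_n(t_m,L)$, define
$$\hat\varphi_m=m^{-1}\sum_{i=1}^m\{1-\Re K(z_i)\}.$$
Lemma 1 and independence give
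$$\mathbb E|\hat\varphi_m-\pi_{1,m}|\le m^{-1}\sum_{i=1}^m|\psi(\Sigma_i)-1_{\Theta_0}(\Sigma_i)|+Lm^{-1/4}.\tag{1}$$

### 2.3 Two kernels

Let $\theta\in\mathbb R^p$ have density proportional to $(1-|x|^2)_+^{(3p+5)/2}$, and put
$$h(\Delta)=\mathbb E\exp(\iota\theta^\top\Delta\theta).$$
Then $h\in\mathcal B_1(1,1)$ and $h(0)=1$.

**Lemma 2.** *We have*
$$|h(\Delta)|\le C\prod_{j=1}^p(1+s_j)^{-1/2}.\tag{2}$$
*Further, there is an even $f\in C_c^\infty(-1,1)$ with $f(0)=1$ such that $g(\Delta)=\mathbb Ef(\theta^\top\Delta\theta)$ satisfies*
$$|g(\Delta)|\le Cs_1^{-1/2}\min\{1,s_2\}^n\qquad\text{whenever }s_1\ge1.\tag{3}$$

Write $f(y)=\int\hat f(\xi)e^{\iota\xi y}d\xi$. For $\lambda\ge1$ define
$$g_\lambda(\Delta)=\int_{|\xi|\le\sqrt\lambda}\hat f(\xi)h(\xi\Delta)\,d\xi+\int_{|\xi|>\sqrt\lambda}\hat f(\xi)\,d\xi.$$
Since $\hat f$ decays faster than any power,
$$g_\lambda\in\mathcal B_1(\sqrt\lambda,C),\qquad g_\lambda(0)=1,\qquad\sup|g_\lambda-g|\le C\lambda^{-n}.\tag{4}$$

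### 2.4 An overview of the constructions

Each replicate pays for one factor $h$ or $g$. The obvious choice $h(\lambda\Delta)^n$ has bias of order $\lambda^{-n/2}$, the worst departures $\Delta$ from the null being those of rank one.

It is better to spend one replicate on $g$, which vanishes to high order at such departures. The worst departures then have rank two, and each remaining replicate gains a full factor $\lambda^{-1}$. At $n=2$ these two bounds coincide, and averaging over intermediate scales gains a logarithm. Section 4 shows that departures of rank two cannot be removed in the same way.

## 3 Constructions for the Wishart family

In this section $T\ge T_0$ for a sufficiently large constant $T_0$, and
$$\lambda=\frac{u\ln m}{8Mn}\asymp T.$$

### 3.1 The case of a point null

For Construction I, let $k=\lfloor\frac12\log_2\lambda\rfloor$ and
$$\Psi_n(\Delta)=\begin{cases}h(\lambda\Delta),&n=1,\\[2pt] h(\lambda\Delta)\,k^{-1}\sum_{j=0}^{k-1}g_\lambda(2^j\Delta),&n=2,\\[2pt] |h(\lambda\Delta)|^2\,h(\lambda\Delta)^{n-3}\,g_\lambda(\Delta),&n\ge3.\end{cases}$$

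**Theorem 2.** *For the point null with $n<p$, set $\psi(\Sigma)=\Psi_n\{(\Sigma-bI)/u\}$. Then, for all parameters in $\Theta_0\cup\Theta_1(u)$,*
$$\mathbb E|\hat\varphi_m-\pi_{1,m}|\le C\pi_{1,m}\,r_n(T)+Cm^{-1/4}.$$

In particular, $\hat\varphi_m/\pi_{1,m}\to1$ in probability when $u\ln m\to\infty$ and $m^{1/4}\pi_{1,m}\to\infty$. This is the ratio consistency used by Chen (2019b).

### 3.2 The case of a spherical null

Construction II slides a point discriminant function along the null set. Put $\Phi(\Delta)=|h(\lambda\Delta)|^2$ if $n=2$, and $\Phi=\Psi_n$ if $n\ge3$. Let $\kappa=\lambda\int_{\mathbb R}\Phi(yI)\,dy$ and $v=u/2$.

**Theorem 3.** *For the spherical null with $2\le n<p$, we have $|\kappa|\ge c$. Set*
$$\psi(\Sigma)=\frac{\lambda}{\kappa v}\int_{a-v}^{b+v}\Phi\Big(\frac{\Sigma-\mu I}{v}\Big)\,d\mu.$$
*Then $\mathbb E|\hat\varphi_m-\pi_{1,m}|\le CT^{1-n}$ for all parameters in $\Theta_0\cup\Theta_1(u)$.*

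### 3.3 The case of nonsingular matrices

For $n\ge p$ the rank constraint disappears, and Construction III is classical smoothing by a Jackson kernel. Let $k=\lfloor T/(32p^3M)\rfloor$. Let $W\in\mathcal S$ have independent entries on and above the diagonal, each with density proportional to $\{\sin(4py/u)/y\}^{2k}$.

**Theorem 4.** *Let $n\ge p$. For any of the three nulls, set*
$$\psi(\Sigma)=\Pr\{\operatorname{dist}(\Sigma-W,\Theta_0)\le u/2\}.$$
*Then $\mathbb E|\hat\varphi_m-\pi_{1,m}|\le Ce^{-cT}$ for all parameters in $\Theta_0\cup\Theta_1(u)$.*

## 4 Lower bounds for singular Wishart matrices

Let $n<p$. Denote by $\mathcal H_N$ the real span of the polynomials $\Sigma\mapsto\langle B,\Sigma\rangle^k$ with $\operatorname{rank}B\le n$ and $0\le k\le N$, and let $\mathcal H=\bigcup_N\mathcal H_N$. Each $\mathcal H_N$ is invariant under translations, dilations and orthogonal conjugations. Being finite-dimensional, it is also invariant under compactly supported averages of these operations.

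Put $q=n+1$, and let $D_q$ be the upper left $q\times q$ block of $D$. We regard $q\times q$ matrices as $p\times p$ matrices by padding with zeros. Fix $\chi\in C_c^\infty(1,2)$ with $\int\chi=1$.

**Lemma 3.** *Every $\Psi\in\mathcal H$ satisfies*
$$\Psi(0)=\frac{(-1)^n}{\pi^q}\sum_{k=0}^n\int_{\mathbb R^{q\times2}}\chi^{(n-k)}(|V|^2)\,\{e_k(D_q)\Psi\}(VV^\top)\,dV.\tag{5}$$

Thus $\Psi(0)$ is determined by the derivatives of $\Psi$ on the set
$$\mathcal Y=\{Y\succeq0:\operatorname{rank}Y\le2,\ 1\le\operatorname{tr}Y\le2\},$$
which stays away from the origin. The next lemma is the quantitative form of this fact.

**Lemma 4.** *Let $T\ge2$. Suppose $\Psi\in\mathcal H$ and $|\nabla^k\Psi|\le T^k$ on $\mathcal Y$ for $0\le k\le n$.*

*(i) We have $|\Psi(0)|\le C/r_n(T)$.*

*(ii) If in addition $n=2$, $\Psi$ is invariant under orthogonal conjugation, and $|\operatorname{tr}D\Psi|\le1$ on $\mathcal Y$, then $|\Psi(0)|\le CT$.*

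These lemmas lead to the following two theorems.

**Theorem 5.** *Let $n<p$ and $m\ge m_0$. Then $R_m(u)\ge c\,r_n(T)$ for the point null. If $n\ge2$, then $R_m(u)\ge cT^{1-n}$ for the spherical null.*

**Theorem 6.** *Consider the spectral null with $n<p$, or the spherical null with $n=1$. There are probability measures $G_+$ and $G_-$, with compact support in $\Theta_0\cup\Theta_1(u_0)$, that induce the same mixture distribution of $X_1$ and satisfy*
$$G_-(\Theta_0)=0<G_+(\Theta_0).$$
*Moreover, $R_m(u)\ge c$ for $m\ge m_0$.*

So a population in which every null is false can produce exactly the same data as one in which a positive fraction are true.

Theorems 2–6 imply Theorem 1. For $T<T_0$ its upper bounds follow from the trivial bound $R_m(u)\le1/2$.

## 5 Extension to complex Wishart matrices

Let the columns of $X_i$ now be circular complex normal vectors with Hermitian covariance $\Sigma_i$, and keep the other definitions.

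**Theorem 7.** *Let $m\ge m_0$ and $n<p$. Then $R_m(u)\asymp T^{-n}$ for the point null, and for the spherical null when $n\ge2$. In the remaining cases $R_m(u)\asymp1$. If $n\ge p$, then $R_m(u)\le Ce^{-cT}$ for all three nulls.*

The complex analogue of (5) is carried by matrices of rank one. There is consequently no role for $g$, and no iterated logarithm.

## 6 Discussion

The zeros of the moment coefficients are a statistical obstruction, and no other method avoids them. They make the proportion for a spectral null unidentifiable. For the thinner nulls they leave it estimable in the cases shown in Theorem 1, at a rate that depends on $n$ but not on $p>n$.

The rate $T^{1-n}$ for $2\le n<p$ also holds for ordinary sphericity, where $\Theta_0=\{\mu I:0<\mu\le M\}$. Indeed, the proof of Theorem 3 applies with $[a,b]$ replaced by $[0,M]$, and the alternatives used in Lemma 6 are separated from all multiples of $I$.

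We have not determined the sharp constants, the best exponent $c$ for $n\ge p$, or the behavior when $p$ grows with $m$.

## Appendix A: Auxiliary results and their proofs

### A.1 Proof of Lemma 1

For $B$ of rank at most $n$, choose measurably a spectral decomposition $B=\sum_{l=1}^n\beta_lv_lv_l^\top$ with unit vectors $v_l$, allowing zero coefficients. For $X$ with columns $x_1,\dots,x_n$, put
$$k_B(X)=\prod_{l=1}^n\cosh\big(\sqrt{2\iota\beta_l}\;v_l^\top x_l\big).$$
Each factor is Chen's power series at shape $1/2$.

If $\xi\sim N(0,s)$ and $w^2=2\iota\beta$, then
$$\mathbb E\cosh(w\xi)=e^{\iota\beta s},\qquad\mathbb E|\cosh(w\xi)|^2\le\mathbb E\cosh(2\xi\,\Re w)=e^{2|\beta|s}.$$
By independence of the columns, $\mathbb E_\Sigma k_B=e^{\iota\langle B,\Sigma\rangle}$ and $\mathbb E_\Sigma|k_B|^2\le e^{2Mt}$. Fubini's theorem and Minkowski's inequality show that $\int k_B\,\eta(dB)$ has the required mean and second moment.

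Finally, average over $X\mapsto XO$ with $O$ Haar distributed on the orthogonal group of $\mathbb R^n$. This yields a function of $z=XX^\top$, preserves the mean, and does not increase the second moment. ∎

### A.2 Proof of Lemma 2

By rotation invariance, take $\Delta$ diagonal. Write the density of $\theta$ as $e^{-|x|^2}w(x)$. Since $w\in C_c^{p+1}$, its Fourier transform is integrable. Inserting the inversion formula for $w$ reduces (2) to the Gaussian integral bound
$$\Big|\int_{\mathbb R}e^{-(1-\iota\delta)x^2+\iota\xi x}dx\Big|\le\sqrt\pi\,|1-\iota\delta|^{-1/2},\qquad\delta,\xi\in\mathbb R.$$

Now let $L=2p+2+n$. Distinct powers of $y$ are linearly independent on $(1/2,1)$. Hence there is $f_1\in C_c^\infty(1/2,1)$ with $\int f_1=1$ and $\int f_1(y)y^{l+1/2}dy=0$ for all integers $|l|\le L$. Set $f(y)=\int_{|y|}^\infty f_1$. Integration by parts gives
$$\int_0^\infty f^{(k)}(y)\,y^{l-1/2}dy=0,\qquad0\le k<n,\quad0\le l\le L.\tag{6}$$

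Since $g(\Delta)=\int\hat f(\xi)h(\xi\Delta)d\xi$ and $|\xi|^{-1/2}\hat f(\xi)$ is integrable, (2) gives $|g|\le Cs_1^{-1/2}$. This proves (3) when $s_2\ge1$.

Suppose $s_2<1\le s_1$. As $f$ is even, we may assume $\Delta=\operatorname{diag}(s_1,\Delta')$ with $\|\Delta'\|=s_2$. Write $\theta=(\theta_1,\theta')$, and expand $f(s_1\theta_1^2+\theta'^\top\Delta'\theta')$ about $s_1\theta_1^2$ to order $n-1$.

In the term of order $k$, integrate out $\theta'$ by rescaling it by $\sqrt{1-\theta_1^2}$. The expectation of that term is then a multiple of
$$\int_{-1}^1f^{(k)}(s_1x^2)(1-x^2)^{2p+2+k}dx=s_1^{-1/2}\int_0^\infty f^{(k)}(y)\Big(1-\frac y{s_1}\Big)^{2p+2+k}y^{-1/2}dy.$$
The equality uses $s_1\ge1$ and the support of $f$. The last integral vanishes by (6).

The Taylor remainder is at most $Cs_2^n$, and it vanishes unless $s_1\theta_1^2\le2$. That event has probability at most $Cs_1^{-1/2}$, which proves (3). ∎

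### A.3 Proof of Lemma 3

It suffices to prove (5) for $\Psi=e^{\langle B,\cdot\rangle}$ with $\operatorname{rank}B\le n$. One then replaces $B$ by $tB$ and compares powers of $t$.

The block $B_q$ is singular. Let its eigenvalues be $\beta_0=0,\beta_1,\dots,\beta_n$. Put $E_\beta(s)=e^{\beta s}1_{\{s>0\}}$ and $F=E_{\beta_0}*\dots*E_{\beta_n}$. Diagonalize $B_q$ and use polar coordinates in each row of $V$. For every test function $\rho$ this gives
$$\int\rho(|V|^2)\,e^{\langle B,VV^\top\rangle}dV=\pi^q\int\rho(s)F(s)\,ds.$$

As distributions, $(\partial_s-\beta)E_\beta=\delta_0$. Therefore
$$\sum_{k=0}^n(-1)^ke_k(B_q)F^{(n-k)}=\prod_{j=1}^n(\partial_s-\beta_j)F=1_{(0,\infty)}.$$
Testing against $\chi$ yields $1=(-1)^n\sum_ke_k(B_q)\int\chi^{(n-k)}F$. Since $e_k(D_q)\Psi=e_k(B_q)\Psi$, this is (5). ∎

### A.4 Proof of Lemma 4

The terms of (5) with $k<n$ are $O(T^{n-1})$, which suffices for both claims. It remains to bound
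$$\mathcal I=\int\chi(|V|^2)\{e_n(D_q)\Psi\}(VV^\top)\,dV.$$

Work on $\Omega=\{1\le|V|^2\le2\}$, and put $\omega=\det(V^\top V)^{1/2}\le1$. One column of $V$ has length at least $2^{-1/2}$, and the other lies within $\sqrt2\,\omega$ of its span. Since the columns lie in $\mathbb R^{n+1}$,
$$\operatorname{vol}\{V\in\Omega:\omega\le s\}\le Cs^n.\tag{7}$$

Where $\omega>0$, let $V^+=(V^\top V)^{-1}V^\top$, and let $P=VV^+$ be the projection onto the columns of $V$. Then $|V^+|\le C/\omega$, and
$$\begin{aligned}d\omega&=\omega\operatorname{tr}(V^+dV),\\ dP&=(I-P)\,dV\,V^++\{(I-P)\,dV\,V^+\}^\top,\\ dV^+&=-V^+dV\,V^++V^+(V^+)^\top dV^\top(I-P).\end{aligned}$$
Thus the derivatives of order $j$ of $\omega$, $P$ and $V^+$ are respectively $O(\omega^{1-j})$, $O(\omega^{-j})$ and $O(\omega^{-1-j})$.

Put $\tau=T^{-1/2}$ and $\zeta=\zeta_0(\omega/\tau)$, where $\zeta_0$ is smooth, equals $0$ on $[0,1]$ and equals $1$ on $[2,\infty)$. The derivatives of $\zeta$ of order $j$ are $O(\omega^{-j})$. By (7), the part of $\mathcal I$ with weight $1-\zeta$ is at most
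$$C\tau^nT^n=CT^{n/2}.$$
This also suffices for both claims. Call the remaining part $\mathcal I'$.

*Proof of (i).* For a $q\times q$ matrix $B$, the matrix $B-BP$ has rank at most $n-1$, so $e_n(B-BP)=0$. Expand $e_n(B)=e_n\{(B-BP)+BP\}$. The result is a sum of terms, each the product of an entry of $BP$, a monomial of degree $n-1$ in $B$, and a polynomial in $P$.

For every smooth $F$ on $\mathcal S$, the chain rule gives
$$(D_qF)(VV^\top)\,P=\tfrac12\,\nabla_V\{F(VV^\top)\}\,V^+.\tag{8}$$
Substitute $D_q$ for $B$ in the expansion, apply (8) with $F=\partial^\alpha\Psi$ for $|\alpha|=n-1$, and integrate by parts in $V$. We obtain
$$\mathcal I'=\sum_{|\alpha|=n-1}\int a_\alpha(V)\,(\partial^\alpha\Psi)(VV^\top)\,dV.\tag{9}$$
Here the $a_\alpha$ are smooth, are supported in $\Omega\cap\{\omega\ge\tau\}$, and satisfy $|a_\alpha|\le C\omega^{-2}$ and $|\nabla_Va_\alpha|\le C\omega^{-3}$.

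Summing (7) over dyadic ranges of $\omega$ gives
$$\int_{\Omega\cap\{\omega\ge\tau\}}\omega^{-2}dV\le C\times\begin{cases}T^{1/2},&n=1,\\ \ln T,&n=2,\\ 1,&n\ge3.\end{cases}$$
Multiplying by $T^{n-1}$ proves (i).

*Proof of (ii).* Here $p\ge3$. By invariance, $D\Psi(VV^\top)$ commutes with every orthogonal matrix that fixes the columns of $V$. It is therefore block diagonal with respect to $P$, and scalar on the kernel of $P$:
$$D\Psi=(D\Psi)P+\frac{\operatorname{tr}D\Psi-\operatorname{tr}\{(D\Psi)P\}}{p-2}\,(I_p-P),\qquad(D\Psi)P=(D_q\Psi)P.$$
Insert this in (9), which now involves only first derivatives.

The terms containing $\operatorname{tr}D\Psi$ contribute $O(\ln T)$. Every other term is an entry of $(D_q\Psi)P$ times a coefficient obeying the same bounds as $a_\alpha$. Apply (8) with $F=\Psi$ and integrate by parts once more. By (7), these terms contribute at most
$$C\int_{\Omega\cap\{\omega\ge\tau\}}\omega^{-4}dV\le C\tau^{-2}=CT.\qquad∎$$

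### A.5 From approximation to minimax risk

Let $U'=\{(b/4)I\preceq\Sigma\preceq MI\}$. Define the disjoint compact sets $A_0=\Theta_0\cap U'$ and $A_1=\Theta_1(u)\cap U'$, and put
$$\varepsilon_N=\inf_{\psi\in\mathcal H_N}\ \sup_{A_0\cup A_1}|\psi-1_{A_0}|.$$

**Lemma 5.** *There is a constant $C_0$ such that, for $m\ge2$ and $N=\lceil C_0\ln m\rceil$,*
$$R_m(u)\ge\tfrac12\big(\varepsilon_N-m^{-1/2}\big).$$

*Proof.* Assume $\varepsilon_N>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $A_0\cup A_1$ with total variation $1$ that annihilates $\mathcal H_N$ and has $\nu(A_0)=\varepsilon_N$. Since $1\in\mathcal H_N$, the measures $G_\pm=2\nu_\pm$ are probability measures. They satisfy $G_-(A_1)-G_+(A_1)=2\varepsilon_N$.

Let $\phi_\Sigma$ be the density of $X$. Put $\rho=1-b/(4M)$ and $\Sigma_w=MI+w(\Sigma-MI)$. For $\Sigma\in U'$ and complex $|w|\le\rho^{-1/2}$, the matrix $\Sigma_w$ has the same real eigenvectors as $\Sigma$. Its eigenvalues lie in a fixed compact subset of the right half-plane.

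Hence $\phi_{\Sigma_w}(x)$, defined as a product of univariate normal densities with complex variances, is holomorphic in $w$ and bounded by $Ce^{-c|x|^2}$. By Cauchy's estimate, its $k$th Taylor coefficient $\phi_{\Sigma,k}$ has $L^1$ norm at most $C\rho^{k/2}$.

The Fourier transform of $\phi_{\Sigma,k}$ at $\xi\in\mathbb R^{p\times n}$ is
$$\frac{e^{-M|\xi|^2/2}}{k!}\Big(-\tfrac12\langle\xi\xi^\top,\Sigma-MI\rangle\Big)^k.$$
As a function of $\Sigma$, this belongs to $\mathcal H_k$. So $\int\phi_{\Sigma,k}\,d\nu=0$ for $k\le N$, and $\|\int\phi_\Sigma\,d\nu\|_{L^1}\le C\rho^{N/2}$.

Draw the $\Sigma_i$ independently from $G_+$ or from $G_-$. For large $C_0$, the two laws of the whole sample have total variation distance at most $Cm\rho^{N/2}\le1/2$. Every estimator then satisfies
$$\mathbb E_+|\hat\pi-G_+(A_1)|+\mathbb E_-|\hat\pi-G_-(A_1)|\ge\varepsilon_N.$$
The lemma follows because $\mathbb E_\pm|\pi_{1,m}-G_\pm(A_1)|\le1/(2\sqrt m)$. ∎

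### A.6 A derivative bound on the alternative

**Lemma 6.** *Let $Y\in\mathcal Y$ and $\Sigma=\mu I+8uY$. For the point null take $\mu=b$. For the spherical null take $\mu\in[b/2,b]$ and assume $p\ge3$. Then every polynomial $\psi$ of degree at most $N$, with $N\ge1$, satisfies*
$$|\nabla^k\psi(\Sigma)|\le CN^k\sup_{A_1}|\psi|,\qquad0\le k\le n.$$

*Proof.* Use an eigenbasis of $Y$ whose first two vectors correspond to its largest and smallest eigenvalues. Define a linear map $\ell=(\ell_1,\ell_2):\mathcal S\to\mathbb R^2$ by
$$\ell(\Delta)=\begin{cases}(\Delta_{11},\Delta_{12})&\text{for the point null},\\ (\tfrac12(\Delta_{11}-\Delta_{22}),\Delta_{12})&\text{for the spherical null}.\end{cases}$$
In both cases $\operatorname{dist}(\Sigma',\Theta_0)\ge|\ell(\Sigma'-bI)|$ for all $\Sigma'$. Also $\ell(\Sigma-bI)=(y,0)$ with $y\ge2u$. This uses $\|Y\|\ge1/2$ and, in the spherical case, that $Y$ is singular.

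Let $\mathcal E=\{E:\|E\|<1,\ |\ell_1(E)|<|\ell_2(E)|\}$. For $E\in\mathcal E$, the whole line $\Sigma+tE$ stays at distance at least $y/\sqrt2\ge u$ from $\Theta_0$. For $|t|\le\min\{b/4,(M-b)/5\}$ it also lies in $U'$, and hence in $A_1$.

Bernstein's inequality, iterated, gives $|Q^{(k)}(0)|\le C_kN^k\sup_{[-1,1]}|Q|$ for univariate polynomials of degree at most $N$. Thus $|\partial_E^k\psi(\Sigma)|\le CN^k\sup_{A_1}|\psi|$ for $E\in\mathcal E$.

Up to orthogonal conjugation, $\mathcal E$ is a fixed nonempty bounded open set. The supremum over it is therefore a norm on homogeneous polynomials of degree $k$. Equivalence of norms completes the proof. ∎

## Appendix B: Proofs related to the constructions

### B.1 Proof of Theorem 2

By (4), $\Psi_n\in\mathcal B_n(n\lambda,C)$ and $\Psi_n(0)=1$. Hence $\psi\in\mathcal B_n(t_m,C)$, and true nulls contribute no bias. By (1), it suffices to show $|\Psi_n(\Delta)|\le Cr_n(\lambda)$ when $s_1\ge1$.

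For $n=1$ this follows from (2).

For $n=2$ and $s_2>0$, (2) and (3) give
$$|h(\lambda\Delta)g(2^j\Delta)|\le C\lambda^{-1}\min\{(2^js_2)^{3/2},(2^js_2)^{-1/2}\}.$$
The left side vanishes if $s_2=0$. In either case its sum over $j$ is at most $C/\lambda$. With (4), we get $|\Psi_2|\le C/(k\lambda)+C\lambda^{-2}\le C/(\lambda\ln\lambda)$.

For $n\ge3$, (2)–(4) give
$$|\Psi_n(\Delta)|\le C\lambda^{-(n-1)/2}\,\frac{\min\{1,s_2\}^n+\lambda^{-n}}{(1+\lambda s_2)^{(n-1)/2}}\prod_{j=3}^p(1+\lambda s_j)^{-(n-1)/2}.$$
The fraction is at most $2\lambda^{-(n-1)/2}$. Also $(p-2)(n-1)/2\ge2$, since $p>n\ge3$. Therefore
$$|\Psi_n(\Delta)|\le C\lambda^{1-n}(1+\lambda s_p)^{-2}\qquad(s_1\ge1).\tag{10}$$
∎

### B.2 Proof of Theorem 3

The function $\Phi$ satisfies the bound (10). For $n=2$ this follows directly from (2) and $p\ge3$.

If $n=2$, then $\kappa=\int|h(yI)|^2dy$ is a positive constant. If $n\ge3$, let $w$ be the density of $|\theta|^2$, which is positive on $(0,1)$. Dominated convergence, (4) and Parseval's identity give, as $\lambda\to\infty$,
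$$\kappa\to\int h(yI)^{n-2}\,\overline{h(yI)}\,dy=2\pi\int w^{*(n-2)}(y)\,w(y)\,dy>0.$$
So $|\kappa|\ge c$ for $T\ge T_0$, and $\psi\in\mathcal B_n(t_m,C\ln m)$.

If $\Sigma\in\Theta_0$, a change of variables and (10) give
$$|1-\psi(\Sigma)|\le C\lambda\int_{|y|\ge1}|\Phi(yI)|\,dy\le C\lambda^{-n}.$$

If $\Sigma\in\Theta_1(u)$, then $\|\Sigma-\mu I\|\ge v$ throughout the range of integration. Writing $\mu_1,\dots,\mu_p$ for the eigenvalues of $\Sigma$, we obtain from (10) that
$$|\psi(\Sigma)|\le C\lambda^{1-n}\sum_{j=1}^p\frac\lambda v\int_{\mathbb R}\Big(1+\frac{\lambda|\mu_j-\mu|}v\Big)^{-2}d\mu\le C\lambda^{1-n}.$$
Now apply (1). The term $Cm^{-1/4}\ln m$ is $O(T^{1-n})$ because $T\le C\ln m$. ∎

### B.3 Proof of Theorem 4

We have $\int(\sin x/x)^{2k}dx\ge ck^{-1/2}$ and $\int_{|x|\ge2}x^{-2k}dx=4^{1-k}/(2k-1)$. So each entry of $W$ has modulus at least $u/(2p)$ with probability at most $C4^{-k}$. Consequently, on $\Theta_0\cup\Theta_1(u)$,
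$$|\psi-1_{\Theta_0}|\le\Pr(\|W\|\ge u/2)\le C4^{-k}.$$

The function $\psi$ is the convolution of the indicator of a bounded set with the density of $W$. Its Fourier transform is bounded by $C$ and is supported where all entries of $B$ have modulus at most $8pk/u$. There $\sum_js_j(B)\le8p^3k/u\le t_m$.

Since $n\ge p$, it follows that $\psi\in\mathcal B_n(t_m,C(\ln m)^{p(p+1)/2})$. Apply (1) and use $T\le C\ln m$. ∎

## Appendix C: Proofs related to the lower bounds

### C.1 Proof of Theorem 5

Take $N$ from Lemma 5, so that $uN\le CT$. Let $\psi\in\mathcal H_N$ and $\varepsilon=\sup_{A_0\cup A_1}|\psi-1_{A_0}|$. We bound $\varepsilon$ from below, and may assume $\varepsilon\le1/2$.

For the point null, or the spherical null with $n\ge3$, put $\Psi(\Delta)=\psi(bI+8u\Delta)$. Then $\Psi\in\mathcal H$ and $\Psi(0)\ge1/2$. Lemma 6 gives $|\nabla^k\Psi|\le C\varepsilon T^k$ on $\mathcal Y$ for $k\le n$. Lemma 4(i) yields $\varepsilon\ge c\,r_n(T)$.

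For the spherical null with $n=2$, fix a smooth probability density $\eta$ with compact support in $((a+b)/2,b)$. With $dO$ denoting Haar probability measure on the orthogonal group, put
$$\Psi(\Delta)=\iint\eta(\mu)\,\psi(\mu I+8u\,O\Delta O^\top)\,dO\,d\mu.$$
This function belongs to $\mathcal H$, is orthogonally invariant, has $\Psi(0)\ge1/2$, and obeys the same derivative bounds. Moreover,
$$\operatorname{tr}D\Psi(\Delta)=\frac d{dt}\Psi(\Delta+tI)\Big|_{t=0}=-8u\iint\eta'(\mu)\,\psi(\mu I+8u\,O\Delta O^\top)\,dO\,d\mu.$$
Its modulus is at most $C\varepsilon$ on $\mathcal Y$. Lemma 4(ii) yields $\varepsilon\ge c/T$.

These bounds hold for every $\psi\in\mathcal H_N$, and hence for $\varepsilon_N$. Lemma 5 finishes the proof, since $m^{-1/2}$ is negligible against every negative power of $\ln m$. ∎

### C.2 Proof of Theorem 6

Let $b'=\max\{(a+b)/2,\ b-u_0\}$. Choose a smooth, orthogonally invariant probability density $\eta$ on $\mathcal S$ with compact support in $\{b'I\prec\Sigma\prec bI\}$. For $\psi\in\mathcal H$, apply (5) to
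$$\Psi(\Delta)=\int\eta(\Sigma)\,\psi(\Sigma+8u_0\Delta)\,d\Sigma=\int\eta(\Sigma-8u_0\Delta)\,\psi(\Sigma)\,d\Sigma.$$
In the second expression all derivatives in $\Delta$ fall on $\eta$. So there is a smooth real function $\eta_1$, independent of $\psi$, such that
$$\int\eta\,\psi=\int\eta_1\psi\quad\text{for all }\psi\in\mathcal H,\qquad\operatorname{supp}\eta_1\subset\operatorname{supp}\eta+8u_0\mathcal Y.$$
Each matrix in the latter set has smallest eigenvalue at least $b'$, and largest eigenvalue between $b+3u_0$ and $b+16u_0<M$. It therefore lies in $A_1$ for every $u\le u_0$.

For the spectral null, put $\nu=(\eta-\eta_1)\,d\Sigma$.

For the spherical null with $n=1$, replace $\eta\,d\Sigma$ in this definition by the law of $\Sigma_{11}I$ under $\eta$. This does not change the integral of any $\psi\in\mathcal H$, because orthogonal invariance gives $x^\top\Sigma x$ the same law as $|x|^2\Sigma_{11}$.

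In both cases $\nu$ annihilates $\mathcal H$, is nonnegative on $A_0$, and has $\nu(A_0)=1$. Its positive and negative parts have equal mass. Normalize them to obtain $G_\pm$.

The characteristic function $\exp(-\langle\xi\xi^\top,\Sigma\rangle/2)$ of $X$ is, on $U'$, a uniform limit of members of $\mathcal H$. So the two mixtures coincide.

Finally, $\int(1_{A_0}-\psi)\,d\nu=1$ for all $\psi\in\mathcal H$. Hence $\varepsilon_N\ge1/|\nu|(U')$ for all $N$ and all $u\le u_0$, and Lemma 5 gives $R_m(u)\ge c$. ∎

## Appendix D: Proof related to the extension

We prove Theorem 7 by listing the changes to the preceding proofs. Symmetric and orthogonal matrices become Hermitian and unitary matrices throughout.

*Upper bounds.* In Lemma 1, replace $v_l^\top x_l$ by $\sqrt2\,\Re(v_l^*x_l)$, which has law $N(0,v_l^*\Sigma v_l)$.

Define $\theta$ as in Section 2.3 on $\mathbb C^p=\mathbb R^{2p}$, and put $h(\Delta)=\mathbb Ee^{\iota\theta^*\Delta\theta}$. The real quadratic form $\theta^*\Delta\theta$ has each eigenvalue of $\Delta$ twice. So (2) becomes $|h(\Delta)|\le C\prod_j(1+s_j)^{-1}$.

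For the point null use $h(\lambda\Delta)^n$, whose modulus is at most $C\lambda^{-n}$ when $s_1\ge1$.

For the spherical null use $\Phi(\Delta)=|h(\lambda\Delta)|^2h(\lambda\Delta)^{n-2}$. It satisfies $|\Phi|\le C\lambda^{-n}(1+\lambda s_p)^{-2}$ when $s_1\ge1$, and $\kappa$ is a positive constant by Parseval's identity. The argument of B.2 then gives $CT^{-n}$.

For $n\ge p$, argue as in B.3 with the real and imaginary parts of the entries as coordinates. Only the constants change.

*Lower bounds.* Lemma 5 holds with the characteristic function $\exp(-\langle\xi\xi^*,\Sigma\rangle/4)$ for $\xi\in\mathbb C^{p\times n}$.

Lemma 3 holds with $VV^\top$ replaced by $vv^*$ for $v\in\mathbb C^q$, each coordinate of $v$ taking the place of a row of $V$. Bounding its terms directly gives $|\Psi(0)|\le CT^n$ under the derivative bounds of Lemma 4.

Lemma 6 holds with $\Re\Delta_{12}$ in place of $\Delta_{12}$. The first argument of C.1 now gives $R_m(u)\ge cT^{-n}$ for the point null, and for the spherical null with $n\ge2$. The proof in C.2 covers the remaining cases without further change. ∎

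## References

Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38, 100–145.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Chen, X. (2019a). Uniformly consistently estimating the proportion of false null hypotheses via Lebesgue–Stieltjes integral equations. *J. Multivariate Anal.* 173, 724–744.

Chen, X. (2019b). Uniformly consistent proportion estimation for composite hypotheses via integral equations: "the case of Gamma random variables". arXiv:1906.10246.

Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20, 201–209.

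Gårding, L. (1947). The solution of Cauchy's problem for two totally hyperbolic linear differential equations by means of Riesz integrals. *Ann. of Math.* 48, 785–826.

Haff, L. R., Kim, P. T., Koo, J.-Y. and Richards, D. St. P. (2011). Minimax estimation for mixtures of Wishart distributions. *Ann. Statist.* 39, 3417–3440.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. Ser. B* 70, 461–493.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
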